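# Boolean combinations of energy and mean-payoff objectives: a decidability dichotomy

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study two-player turn-based games on finite graphs whose objective is a Boolean function $f$ of multi-dimensional energy objectives, with given initial credits, and of multi-dimensional mean-payoff-inf objectives. The number of dimensions is part of the input. We determine exactly for which $f$ the winner can be decided: $f$ or its negation must be monotone, or be an implication from a monotone function of the mean-payoff objectives to a monotone function of the energy objectives. The main ingredient is an algorithm that computes all minimal winning credits for any positive combination of energy, mean-payoff-inf and $\omega$-regular objectives, with strict and non-strict inequalities mixed freely. In the other direction, the conjunction of one energy objective with a disjunction of three strict mean-payoff-sup objectives is already undecidable.

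## 1 Introduction

In reactive synthesis, a controller and its environment are the two players of a game on a graph, and the specification is the objective of the controller. Two quantitative objectives are used most often. An *energy* objective [4] says that a resource is never exhausted. A *mean-payoff* objective [9] bounds a long-run average.

Bruyère, Hautem, Randour and Raskin [5] solved games with one energy objective and one mean-payoff objective. They proved that the existence of a winning initial credit is in co-NP, although winning may require infinite memory. A specification, however, usually involves several resources and several averages, offers alternatives, and makes assumptions on the environment. Not all such specifications can be handled, since arbitrary Boolean combinations of mean-payoff objectives are undecidable [18]. We ask which ways of combining energy and mean-payoff objectives keep synthesis decidable.

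**Main contributions.** We answer this question for every Boolean function $f$ whose arguments are multi-dimensional energy objectives with given credits and multi-dimensional mean-payoff-inf objectives, of unrestricted dimension. The games are decidable if and only if $f$ or $\neg f$ is monotone or has the form
$$(\text{monotone in the mean-payoff objectives})\ \Rightarrow\ (\text{monotone in the energy objectives})$$
(Theorem 19). For instance, there are four implications between two such objectives. Exactly one is decidable: a mean-payoff assumption with an energy guarantee.

The main step is Theorem 4. For every positive combination of energy, mean-payoff-inf and $\omega$-regular objectives, the minimal winning credits are computable. The two tools of [5] for non-strict inequalities, good multicycles and the concatenation of $\epsilon$-optimal strategies, both fail here (Examples 2 and 3). The reason is that the achievable precision depends on the stored energy, and the opponent may decide which energies grow. We therefore let the controller announce a chain of sets of resources, with one alternative to pursue for each set. Winning is then characterized by nested circulations that we call *good towers* (Theorem 6). This also extends the co-NP bound of [5] to any fixed number of energy objectives in conjunction with a positive formula of mean-payoff-inf objectives in disjunctive normal form (Corollary 13).

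The main negative step is Theorem 15. If the single mean-payoff-sup objective allowed in [5] is replaced by a disjunction of three strict ones, the games become undecidable, for given as well as for unknown credit.

We do not determine the complexity of the general decidable case. We also do not classify the restrictions to small fixed dimensions or to strict inequalities only.

**Related work.** Conjunctions of energy objectives and conjunctions of mean-payoff objectives are solved in [19]. Multi-dimensional energy parity games are solved in [2, 7, 8]. Positive combinations of mean-payoff-inf objectives, without energy, are decidable by [20]. Boolean combinations of window objectives and of *bounded* energy objectives are treated in [6, 14], where finite memory suffices. Energy objectives over storage other than counters are studied in [17]. To our knowledge, none of these results covers unbounded energy together with a disjunction of mean-payoff objectives.

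We borrow several ideas.

- Lemma 11 isolates the edge-splitting induction of [10, 12], which is also used in [5, 19].
- Recharging a little in each of a sequence of growing rounds comes from [5].
- Our chains are maintained by a latest appearance record [11], and towers are detected by iterated linear programming as in [13].
- The induction from unknown to given credit adapts [2].
- Our undecidability proof keeps the cycle of simulation, challenge and reset of Velner [18], whose objective is a nested formula with eight dimensions for a single simulated counter. Letting the opponent check a prime-power encoding is familiar from weighted timed games [3].

**Structure of the paper.** Sect. 2 contains the definitions and two examples. Sect. 3 solves positive combinations. Sect. 4 shows that one negation can cause undecidability. Sect. 5 proves the dichotomy.

## 2 Preliminaries

**Game structures.** A *game structure* $G=(V,V_1,V_2,E)$ is a finite directed graph without dead ends, in which player $\mathcal P_i$ owns the vertices of $V_i$. Parallel edges are allowed, so paths are sequences of edges. A *cycle* is a nonempty closed path, not necessarily simple. A *play* $\rho$ is an infinite path, and $\rho_{\le t}$ is its prefix of length $t$. A *weight function* $w:E\to\mathbb Z$ extends to finite paths by summation. We write $[d]=\{1,\dots,d\}$.

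A *circulation* is a vector $x\in\mathbb R_{\ge0}^E$ with equal inflow and outflow at each vertex. Its $w$-weight is $w\cdot x$, and $|x|$ is the sum of its entries. Its *support* is the subgraph formed by the edges with $x_e>0$. The connected components of the support are strongly connected. If $x$ is integral, each component has an Euler tour that uses each of its edges $e$ exactly $x_e$ times. The *frequency vector* of a finite path is its vector of edge counts divided by its length.

**Strategies.** A strategy of $\mathcal P_i$ selects an outgoing edge after each finite path that ends in $V_i$. It is *memoryless* if this edge depends only on the last vertex. For a memoryless strategy $\tau$ of $\mathcal P_2$, the graph $G(\tau)$ keeps only the selected edge at each vertex of $V_2$. An *objective* is a set of plays. Player $\mathcal P_1$ *wins* it from $v$ if he has a strategy all of whose plays from $v$ belong to it.

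**Objectives.** For weight functions $w,r$, a credit $c\in\mathbb N$ and ${\sim}\in\{>,\ge\}$, let
$$\mathsf{Energy}(w,c)=\{\rho\mid \forall t:\ c+w(\rho_{\le t})\ge0\},\qquad \mathsf{MP}(r\sim0)=\{\rho\mid \liminf_{t}\, r(\rho_{\le t})/t\sim0\}.$$
These are the *energy* and *mean-payoff-inf* objectives. Using $\limsup$ gives the *mean-payoff-sup* objectives, which are exactly the complements of the mean-payoff-inf ones. For $F\subseteq E$, the objective $\mathsf{Inf}(F)$ requires edges of $F$ to occur infinitely often, and $\mathsf{Fin}(F)$ is its complement.

**Remark 1.** Rational thresholds reduce to $0$ by shifting and scaling weights. The objectives $\mathsf{MP}$, $\mathsf{Inf}$ and $\mathsf{Fin}$ are prefix-independent. None of our objectives changes if a fresh edge of weight zero is inserted at every second position of a play. All objectives in this paper are Borel, so the games are determined [15].

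**Decision problems.** A *generalized* energy (resp. mean-payoff) objective is a finite intersection of energy (resp. mean-payoff-inf) objectives. Fix a function $f:\{0,1\}^m\times\{0,1\}^n\to\{0,1\}$. The input of the problem $\mathsf{Game}(f)$ consists of a game structure, an initial vertex, generalized energy objectives $\mathcal E_1,\dots,\mathcal E_m$ including their credits, and generalized mean-payoff objectives $\mathcal M_1,\dots,\mathcal M_n$. The question is whether $\mathcal P_1$ wins
$$\{\rho\mid f(\rho\in\mathcal E_1,\dots,\rho\in\mathcal E_m;\ \rho\in\mathcal M_1,\dots,\rho\in\mathcal M_n)=1\}.$$
For positive combinations we also consider the *unknown credit problem*, which asks whether some credits are winning.

**Introductory examples.** In the following game structure, $u,v$ belong to $\mathcal P_1$ and $s,s'$ belong to $\mathcal P_2$.

| edges | $(w_1,w_2)$ | $(r_1,r_2)$ |
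|---|---|---|
| $u\to u$ | $(1,-1)$ | $(0,-1)$ |
| $v\to v$ | $(-1,1)$ | $(0,-1)$ |
| $u\to v,\ v\to u$ | $(0,0)$ | $(-1,-1)$ |
| $u\to s,\ s\to s'$ | $(0,0)$ | $(0,0)$ |
| $s\to s$ | $(0,0)$ | $(-1,0)$ |
| $s'\to s'$ | $(0,0)$ | $(0,-1)$ |
| $s'\to u$ | $(1,1)$ | $(0,0)$ |

**Example 2.** Keep only $u$ and $v$, and require both energy objectives and $\mathsf{MP}(r_1\ge0)$. The two loops together have weight zero for $w_1$, $w_2$ and $r_1$. With one energy objective, such a multicycle suffices to win [5]. Here the sum $c$ of the two energy levels is constant, so at most $c$ loops can be taken in a row. The mean payoff is at most $-1/(c+1)$, and $\mathcal P_1$ loses for all credits.

**Example 3.** In the whole structure, require both energy objectives and $\mathsf{MP}(r_1\ge0)\cup\mathsf{MP}(r_2\ge0)$. If the thresholds are lowered to any $-\epsilon<0$, then $\mathcal P_1$ wins from every vertex with zero credit. He passes through $s$ and $s'$ until both levels exceed $1/\epsilon$, and then alternates long stays in $u$ and $v$. If $\mathcal P_2$ stays in $s$ or $s'$ forever, one of the two averages is $0$.

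With thresholds $0$, however, $\mathcal P_1$ loses for all credits. At each visit, $\mathcal P_2$ stays in $s$ until the average of $r_1$ is below $-1/2$, and then in $s'$ until the average of $r_2$ is. If there are only finitely many visits, the average of $r_2$ tends to $-1$ and Example 2 applies to $r_1$.

## 3 Positive setting

This section is devoted to the following theorem. Winning credits form an upward-closed set, which has finitely many minimal elements by Dickson's lemma.

**Theorem 4.** *Let $\varphi(c)$ be a positive Boolean combination of $\mathsf{Energy}(w_1,c_1),\dots,\mathsf{Energy}(w_d,c_d)$, of mean-payoff-inf objectives and of $\omega$-regular objectives. For each vertex, one can compute the minimal vectors $c\in\mathbb N^d$ for which $\mathcal P_1$ wins $\varphi(c)$.*

After a product with deterministic parity automata, the $\omega$-regular objectives are positive combinations of $\mathsf{Inf}$ and $\mathsf{Fin}$ objectives. Most of the work concerns the unknown credit problem when all energy objectives must hold:
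$$\Omega(c)=\bigcap_{i\in[d]}\mathsf{Energy}(w_i,c_i)\ \cap\ \bigcup_{k\in[K]}\Psi_k. \tag{1}$$
Here $K\ge1$, and each *disjunct* $\Psi_k$ is an intersection of $\mathsf{MP}$, $\mathsf{Fin}$ and $\mathsf{Inf}$ objectives.

For each objective $\mathsf{Inf}(F)$ that occurs, we include the indicator function of $F$ among the $w_i$. Its energy objective always holds, and its sums are unbounded exactly when $\mathsf{Inf}(F)$ holds. Thus $\Psi_k$ is described by

- a set $M_k$ of pairs $(r,\sim)$, for which $\mathsf{MP}(r\sim0)$ must hold;
- a set $F_k$ of edges, for which $\mathsf{Fin}(F_k)$ must hold;
- a set $R_k\subseteq[d]$ of indicator dimensions, whose sums must be unbounded.

Let $\|w\|\ge1$ bound the absolute values of all the $w_i$.

### 3.1 Characterization by good towers

A *plan* $D$ consists of a chain $\emptyset=I_0\subsetneq I_1\subsetneq\dots\subsetneq I_d=[d]$ and of indices $k_0,\dots,k_d\in[K]$. Its intended meaning is that $\mathcal P_1$ will satisfy $\Psi_{k_j}$ if the dimensions that keep being recharged are those of $I_j$.

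In the game structure $\widehat G$, player $\mathcal P_1$ announces a plan before every move. The vertex $(v,D,0)$ belongs to $\mathcal P_1$ and has a fresh edge of weight zero to every $(v,D',1)$. The vertex $(v,D,1)$ has the same owner as $v$. For each edge $e$ from $v$ to $v'$, it has a copy of $e$ that leads to $(v',D,0)$. The initial vertex is $\hat v_0=(v_0,D_0,0)$, for an arbitrary plan $D_0$. Announcements do not affect the objective, so a winning strategy of $\mathcal P_1$ in $\widehat G$ gives one in $G$.

**Definition 5.** Let $0\le p\le d$. A *good tower of level $p$* is a sequence $x_{p-1},x_p,\dots,x_d$ of nonzero integral circulations of $\widehat G$, with supports $H_{p-1}\supseteq H_p\supseteq\dots\supseteq H_d$, that satisfies the following conditions.

- **(T1)** $H_{p-1}$ is connected. For each $j\ge p$, all its vertices carry the same $I_j$ and the same $k_j$.
- **(T2)** $w_i\cdot x_l\ge0$ for all $i$ and $l$, and $w_i\cdot x_{p-1}>0$ for $i\in I_p$.
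- **(T3)** If $p\le j\le l$ and $i\notin I_j$, the restriction of $x_l$ to each component of $H_j$ has $w_i$-weight $0$.
- **(T4)** If $p\le j\le l$ and $(r,\sim)\in M_{k_j}$, then $r\cdot x_l\ge0$ and $r\cdot x_j\sim0$.
- **(T5)** If $j\ge p$, then $H_{p-1}$ has no edge of $F_{k_j}$, and $R_{k_j}\subseteq I_j$.

We call $H_{p-1}$ the *base* of the tower.

For an illustration, add to Example 2 a loop on $u$ with $w_1=w_2=1$ and $r_1=-1$, and keep the plan constant. There is then a good tower of level $2$. Its circulation $x_1$ takes every edge of the example once, and $x_2$ consists of the two original loops.

**Theorem 6.** *The following assertions are equivalent.*

1. *There is $c\in\mathbb N^d$ such that $\mathcal P_1$ wins $\Omega(c)$ from $v_0$.*
2. *For every memoryless strategy $\tau$ of $\mathcal P_2$ in $\widehat G$, the graph $\widehat G(\tau)$ contains a good tower whose base is reachable from $\hat v_0$.*

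The two implications are Propositions 9 and 12.

### 3.2 Strategies for $\mathcal P_2$

Fix a memoryless strategy $\tau$ of $\mathcal P_2$ in $\widehat G$. To use it in $G$, player $\mathcal P_2$ has to invent the announcements of his opponent. He will abandon a disjunct when the frequencies of the play come close to a compact set on which this disjunct fails. We first construct these sets.

Let $\Delta$ be the set of circulations $x$ of $\widehat G$ with $|x|=1$. For $k\in[K]$, $I\subseteq[d]$ and $a\in\mathbb N$, we define three convex subsets of $\Delta$.

- $C_k$ is the set of $x$ with $r\cdot x\sim0$ for all $(r,\sim)\in M_k$.
- $B(I)$ is the set of $x$ whose restriction to each component of its support has $w_i$-weight $0$ for all $i\notin I$.
- $B(I,a)$ is the convex hull of the frequency vectors of those cycles of length at most $|\widehat V|(2a+1)^d$ that have $w_i$-weight $0$ for all $i\notin I$.

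Each component of the support of a sum of circulations is a union of components of the summands. This shows that $B(I)$ is convex and contains $B(I,a)$. The set $B(I,a)$ is compact, whereas $C_k$ and $B(I)$ need not be closed.

A *context* is a pair $(H,p)$, where $H$ is a strongly connected subgraph of $\widehat G(\tau)$ on which $I_j$ and $k_j$ are constant for each $j\ge p$. A context determines the convex sets
$$X_{p-1}=\{x\in\Delta\mid x\text{ is supported in }H,\ w_i\cdot x\ge0\text{ for all }i\},$$
$$S_j=X_{j-1}\cap C_{k_j}\cap B(I_j),\qquad X_j=\text{the closure of }S_j\qquad(p\le j\le d).$$
The sets $X_j$ are compact and decrease with $j$.

**Lemma 7.** *Let $(H,p)$ be a context with $X_d\neq\emptyset$, such that $H$ satisfies (T5). Suppose that some circulation with support $H$ has $w_i$-weight $\ge0$ for all $i$, and $>0$ for $i\in I_p$. Then $H$ is the base of a good tower.*

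*Proof.* Let $x_{p-1}$ be this circulation. Each $S_j$ is nonempty and convex, so it contains a vector $x_j$ whose support $H_j$ includes the supports of all its members. Every $x\in S_j$ then has three properties:

- it is supported in $H_j$;
- it has $w_i$-weight $0$ on each component of $H_j$, for all $i\notin I_j$;
- it satisfies $r\cdot x\ge0$ for all $(r,\sim)\in M_{k_j}$.

These conditions are closed. They therefore hold on $X_j$, which contains $x_l$ for all $l\ge j$. So the supports are nested and (T1)–(T5) hold, except that the vectors may not be integral. For fixed supports, the conditions form a homogeneous system of linear equations and inequalities with integer coefficients. It has a real solution, and hence an integral one. ∎

For $0\le j\le d$, $k\in[K]$, $\delta>0$ and $a\in\mathbb N$, let $Y_j^k(\delta,a)$ be the union of the sets
$$\{x\in X_{j-1}\cap B(I_j,a)\mid \operatorname{dist}(x,X_j)\ge\delta\}$$
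over all contexts with $p\le j$ and $k_j=k$. The distance to the empty set is $\infty$.

**Lemma 8.** *The set $Y_j^k(\delta,a)$ is compact and disjoint from $C_k$. For every $m\ge1$, there is a number $\eta_j(\delta,a,m)>0$ such that, in every context with $p\le j$ and for all $x\in B(I_j,a)$,*
$$\operatorname{dist}(x,X_{j-1})<\eta_j(\delta,a,m)\ \text{ and }\ \operatorname{dist}\big(x,Y_j^{k_j}(\delta,a)\big)\ge\tfrac1m\quad\Longrightarrow\quad\operatorname{dist}(x,X_j)<\delta. \tag{2}$$

*Proof.* The set is a finite union of compact sets. A point of $X_{j-1}\cap B(I_j,a)\cap C_{k_j}$ lies in $X_j$, which gives disjointness.

Now fix a context. Consider the points of $B(I_j,a)$ at distance at least $1/m$ from $Y_j^{k_j}(\delta,a)$ and at least $\delta$ from $X_j$. They form a compact set. None of them lies in $X_{j-1}$, since it would then belong to $Y_j^{k_j}(\delta,a)$. So their distance to $X_{j-1}$ has a positive lower bound. Take the least of these bounds over the finitely many contexts. ∎

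**Proposition 9.** *If $\widehat G(\tau)$ has no reachable good tower, then $\mathcal P_2$ has a strategy in $G$ none of whose plays from $v_0$ belongs to any $\Omega(c)$.*

*Proof.* Along the play $\rho$ of $G$, player $\mathcal P_2$ builds a corresponding play $\hat\rho$ of $\widehat G(\tau)$. He moves as $\tau$ prescribes and makes the announcements himself. He stores the chain as a list of the dimensions, so that $I_j$ consists of the first $j$ entries. He also stores counters $m_0,\dots,m_d$, initially equal to $1$.

The first announcement is $D_0$. After $t\ge1$ moves, let $\nu_t$ be the frequency vector of $\hat\rho_{\le 2t}$. The plan is updated as follows.

1. Move to the front of the list every $i$ for which $w_i(\rho_{\le t})$ exceeds all its earlier values.
2. Let $a_j$ be the maximum of $|w_i(\rho_{\le t'})|$ over $i\notin I_j$ and $t'\le t$, with $a_d=0$.
3. Let $\delta_d=1$ and $\delta_{j-1}=\eta_j(\delta_j,a_j,m_j)$ for $j=d,\dots,0$.
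4. *Advance* each level $j$ for which $R_{k_j}\not\subseteq I_j$, or the last edge is in $F_{k_j}$, or $\operatorname{dist}\big(\nu_t,Y_j^{k_j}(\delta_j,a_j)\big)<1/m_j$. Advancing increments $m_j$ and replaces $k_j$ by its cyclic successor in $[K]$.

Suppose that a resulting play $\rho$ belongs to $\Omega(c)$, and let $\rho\in\Psi_k$. We exhibit a reachable good tower. Note that every accumulation point of $(\nu_t)$ belongs to $C_k$.

*The upper part of the plan stabilizes.* Let $I$ be the set of dimensions whose sums are unbounded along $\rho$, and let $p=|I|$. All sums are bounded from below, so exactly the dimensions of $I$ move to the front infinitely often. Hence, for each $j\ge p$, the set $I_j$ is eventually constant and contains $I$, and $a_j$ is eventually constant too.

We show by downward induction on $j\ge p$ that $\delta_j$ is eventually constant and that level $j$ advances finitely often. The first claim is clear for $j=d$. For $j<d$, it follows from both claims for $j+1$.

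If level $j$ advanced infinitely often, it would leave the value $k$ infinitely often. We have $R_k\subseteq I$ and $\rho\in\mathsf{Fin}(F_k)$, so from some time on this can only happen for the third reason in step 4. As $m_j\to\infty$, the sequence $(\nu_t)$ would have an accumulation point in the fixed compact set $Y_j^k(\delta_j,a_j)$. This set is disjoint from $C_k$, a contradiction.

From now on, $I_j,k_j,a_j,m_j,\delta_j$ for $j\ge p$, and $\delta_{p-1}$, denote the final values. Let $H$ consist of the edges that occur infinitely often in $\hat\rho$. Then $(H,p)$ is a context, $H$ is reachable, and (T5) holds by step 4.

*The set $X_d$ is nonempty.* Let $x$ be an accumulation point of $(\nu_t)$. The energy objectives give $x\in X_{p-1}$.

Fix $j\ge p$, and annotate each vertex along $\hat\rho$ with the current sums in the dimensions outside $I_j$. At most $|\widehat V|(2a_j+1)^d$ annotated vertices occur. Every annotated prefix decomposes into simple cycles and a path of bounded length. Hence $x\in B(I_j,a_j)$. Moreover $\operatorname{dist}(x,Y_j^{k_j}(\delta_j,a_j))\ge1/m_j$, because level $j$ no longer advances.

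We can thus apply (2) for $j=p,\dots,d$ in turn, starting from $\operatorname{dist}(x,X_{p-1})=0$. We obtain $\operatorname{dist}(x,X_d)<1$, so $X_d\ne\emptyset$.

*The base recharges $I$.* Take any infinite sequence of times after which $\hat\rho$ stays in $H$. By Dickson's lemma, it has a subsequence along which the vertex is constant and all $d$ sums are nondecreasing. Two sufficiently distant times of this subsequence delimit a cycle that covers $H$ and has nonnegative $w_i$-weight for all $i$.

For $i\in I$, we may start from times along which the sum of $w_i$ strictly increases. The cycle then has positive $w_i$-weight. Adding the edge counts of these cycles gives the circulation required by Lemma 7. So $H$ is the base of a good tower, contrary to the hypothesis. ∎

### 3.3 Strategies for $\mathcal P_1$

We first turn a tower into cycles. The important point is the last item below: the credit needed in dimension $i$ does not depend on the parameters $n_j$ with $i\notin I_j$.

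**Lemma 10.** *Consider a good tower of level $p$ and a vertex $h$ of its base. Let $\Lambda\ge\|w\|\sum_l|x_l|$ and $A(n)=\Lambda n^{d+1}$. For all integers $n_p,\dots,n_d\ge1$, there is a cycle $W$ starting in $h$ such that*

1. *its vector of edge counts is $x_{p-1}+\sum_{j\ge p}N_jx_j$, where $N_j=n_p\cdots n_j$;*
2. *its length is at most $A(\max_j n_j)$;*
3. *each of its prefixes has $w_i$-weight at least $-A(\max\{n_j\mid j\ge p,\ i\in I_j\})$, for every $i\in[d]$.*

*Proof.* For $l=d,\dots,p-1$ and each component $Z$ of $H_l$, we define a cycle $W_l(Z)$. Take an Euler tour of the restriction of $x_l$ to $Z$. If $l<d$, then for each component $Z'\subseteq Z$ of $H_{l+1}$, insert $n_{l+1}$ consecutive copies of $W_{l+1}(Z')$ at one visit of their starting vertex. Let $W=W_{p-1}(H_{p-1})$, with the tour starting in $h$. The first two items are immediate.

Fix $i$. Let $j\ge p$ be least with $i\in I_j$, and let $n=\max(n_j,\dots,n_d)$. Each cycle $W_{j-1}(Z)$ has length at most $n^{d+1}\sum_{l\ge j-1}|x_l|$, which bounds the weights of its prefixes.

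For $p-1\le l<j-1$, the cycles $W_{l+1}(Z')$ inserted into $W_l(Z)$ have $w_i$-weight $0$ by (T3). A prefix of $W_l(Z)$ therefore weighs as much as a prefix of the Euler tour plus at most one prefix of an inserted cycle. So the lower bound on prefixes worsens by at most $\|w\|\,|x_l|$ from level $l+1$ to level $l$. Summing these losses gives the third item. ∎

Next we combine paths that are designed against different memoryless strategies. For each memoryless strategy $\tau$ of $\mathcal P_2$, let $Z_\tau$ be a subgraph of $\widehat G(\tau)$ that contains $\hat v_0$ and has no dead end. We associate with $\tau$ a *thread*, which is a token that moves in $Z_\tau$.

A position of the *scheduling game* consists of a current vertex $u$ and a location for each thread. One step is played as follows.

- If $u$ belongs to $\mathcal P_1$, Scheduler picks a thread $\tau$ located at $u$. His opponent then picks an edge $e$ of $Z_\tau$ leaving $u$.
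- If $u$ belongs to $\mathcal P_2$, the opponent picks any edge $e$ leaving $u$. Scheduler then picks a thread $\tau$ located at $u$ with $e\in Z_\tau$.

The current vertex and the chosen thread both move along $e$. Scheduler wins if he can always pick a thread.

**Lemma 11.** *There are initial locations of the threads from which Scheduler wins with current vertex $\hat v_0$.*

*Proof.* We prove this for every game structure obtained from $\widehat G$ by deleting edges that leave vertices of $\mathcal P_2$, using the threads of the remaining memoryless strategies. We proceed by induction on the number of these strategies. If there is only one, its thread starts in $\hat v_0$ and follows the play.

Otherwise, some vertex $u^*$ of $\mathcal P_2$ has at least two outgoing edges. Split them into two nonempty sets. This gives two smaller structures $G'$ and $G''$, and it partitions the threads into two teams. By induction, each team has a winning position with current vertex $\hat v_0$ in its own structure.

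If the winning strategy of the second team never lets the current vertex be $u^*$, this team wins alone. Otherwise it has a winning position with current vertex $u^*$. Place the second team in that position, place the first team in its initial winning position, and call the first team *active*.

Scheduler maintains two properties: the active team is in a winning position for the current vertex, and the other team is in a winning position for $u^*$. Away from $u^*$, he follows the strategy of the active team. At $u^*$, both teams are in winning positions. The chosen edge belongs to $G'$ or to $G''$, and the corresponding team becomes active and answers it. ∎

**Proposition 12.** *If every $\widehat G(\tau)$ has a reachable good tower, then $\mathcal P_1$ wins $\Omega(c)$ from $v_0$ for a credit $c$ that is computable from these towers.*

*Proof.* Let $T$ be the number of threads, and choose a tower for each. Let $Z_\tau$ consist of the base of the tower of $\tau$ and a path of $\widehat G(\tau)$ from $\hat v_0$ to this base. Choose one constant $\Lambda$ for which Lemma 10 applies to all these towers.

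*The strategy.* Each thread first follows a simple path of $Z_\tau$ to a fixed vertex of its base. It then performs a sequence of *rounds*, each of which is a cycle given by Lemma 10.

A thread whose tower has level $p$ *recharges* the dimensions in the set $I_p$ of this tower. Let $b_i$ be the total number of rounds completed so far by the threads that recharge $i$. When a thread has completed $s$ rounds, it chooses for each parameter $n_j$ of its next round the largest $n\ge1$ such that
$$A(n)-A(1)\le\sqrt s\qquad\text{and}\qquad A(n)-A(1)\le b_i/T\ \text{ for all }i\in I_j. \tag{3}$$

Player $\mathcal P_1$ simulates the scheduler of Lemma 11. At his own vertices, he plays the next edge of the chosen thread. At a vertex of $\mathcal P_2$, the graph $Z_\tau$ has only one outgoing edge, so the edge played is again the next edge of the chosen thread. Every resulting play is thus an interleaving of the paths of the threads.

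*Energy objectives.* By (T2), a completed round has nonnegative $w_i$-weight, and weight at least $1$ if its thread recharges $i$. Completed rounds thus contribute at least $b_i$ in total. Since $b_i$ never decreases, Lemma 10 and (3) show that each of the at most $T$ unfinished rounds contributes at least $-A(1)-b_i/T$. Taking the initial paths into account, the credit $T\big(|\widehat V|\,\|w\|+A(1)\big)$ suffices in every dimension.

*Choice of the disjunct.* Fix a play. Call a thread *persistent* if it moves infinitely often, and let $p^*$ be the largest level of a persistent thread. From some time on, every edge of the play lies in the base of a persistent thread. By (T1), both ends of such an edge carry the same $I_{p^*}$ and $k_{p^*}$. So these values are eventually constant along the play, and they are common to all persistent threads. Call them $I$ and $k$. We show that the play belongs to $\Psi_k$.

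By (T5), the play satisfies $\mathsf{Fin}(F_k)$, and $R_k\subseteq I$. Persistent threads recharge only dimensions of $I$, and one of them recharges all of $I$. Hence the $\mathsf{Inf}$ objectives of $\Psi_k$ hold. Moreover, $b_i$ tends to infinity for $i\in I$ and is bounded for $i\notin I$.

*Mean-payoff objectives.* Consider the rounds $W$ of one persistent thread. By (3), $n_j$ tends to infinity if $j\le p^*$, since $I_j\subseteq I$. It is bounded if $j>p^*$, since $I_j\not\subseteq I$. For $(r,\sim)\in M_k$, condition (T4) therefore gives
$$r(W)\ \ge\ N_{p^*}\,(r\cdot x_{p^*})-O(N_{p^*}/n_{p^*}),\qquad N_{p^*}\le|W|=O(N_{p^*}).$$
As $r\cdot x_{p^*}\sim0$, the limit inferior of $r(W)/|W|$ over the rounds is $\sim0$. The round that follows $s$ completed rounds has length $O(\sqrt s)$, so unfinished rounds do not affect the limit inferior. The path of the thread thus belongs to $\mathsf{MP}(r\sim0)$.

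Finally, let $\lambda\sim0$ be the least mean-payoff-inf value of a persistent thread, and let $\epsilon>0$. Up to an additive constant, every prefix of every thread has weight at least $\lambda-\epsilon$ times its length. Summing over the threads gives the same bound for the play. So the play belongs to $\mathsf{MP}(r\sim0)$. ∎

### 3.4 Unknown and given initial credit

**Corollary 13.** *For objectives of the form (1), one can compute the vertices from which $\mathcal P_1$ wins for some credit, and a credit that suffices for all of them. If $d$ is fixed, indicator dimensions included, the unknown credit problem is in co-NP.*

*Proof.* A good tower can be found, if there is one, by trying all levels and supports and solving linear systems. The first statement then follows from Theorem 6 and Proposition 12.

For fixed $d$, the structure $\widehat G$ has polynomial size. We guess $\tau$ and must test for a reachable good tower in polynomial time. We try all $p$ and all values of $(I_j,k_j)_{j\ge p}$ with $R_{k_j}\subseteq I_j$. We maintain nested edge sets $U_{p-1}\supseteq\dots\supseteq U_d$ that bound the supports from above. Initially, they all consist of the reachable edges that avoid the sets $F_{k_j}$ and whose ends carry the chosen values.

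Whenever $U_{p-1}$ is not strongly connected, we treat its strongly connected components separately. Otherwise, we consider the linear system that asks for circulations $x_j$ supported in $U_j$ and satisfying (T2)–(T4), with $U_j$ in place of $H_j$ and with all inequalities made non-strict. Every good tower within the bounds is a solution. If $x_j$ vanishes on some edge of $U_j$ in all solutions, we delete this edge from $U_j,\dots,U_d$ and repeat.

This stops after polynomially many linear programs. Solutions are closed under addition. So at the end a good tower exists if and only if, in some component, $U_d\ne\emptyset$ and each required strict inequality holds in some solution. ∎

In the rest of this section, $d$ counts only the original energy objectives.

**Proposition 14.** *Let $\Psi$ be a positive combination of $\mathsf{MP}$, $\mathsf{Inf}$ and $\mathsf{Fin}$ objectives. For each vertex, the minimal winning credits for $\bigcap_{i\in[d]}\mathsf{Energy}(w_i,c_i)\cap\Psi$ are computable.*

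*Proof.* We may add winning and losing sinks to a game structure, since they can be expressed with $\mathsf{Inf}$ and $\mathsf{Fin}$.

For $J\subseteq[d]$, let $Q_J\subseteq V\times\mathbb N^J$ be the set of pairs that are winning for some credits outside $J$. By induction on $|J|$, we compute the minimal elements of $Q_J$, and a number $L_J\ge1$ such that credit $L_J$ outside $J$ suffices for all pairs of $Q_J$. The case $J=\emptyset$ is Corollary 13, and the case $J=[d]$ is the proposition.

Let $J\neq\emptyset$ and $L=\max_{i\in J}L_{J\setminus\{i\}}$. If $c_i\ge L$ for some $i\in J$, then
$$(v,c)\in Q_J\iff(v,c|_{J\setminus\{i\}})\in Q_{J\setminus\{i\}}, \tag{4}$$
and in that case credit $L$ outside $J$ suffices.

It remains to treat the finite box $V\times\{0,\dots,L-1\}^J$. We turn it into a game structure that records the energy levels of $J$ in its vertices and keeps the other dimensions as energy objectives. An edge that makes a recorded level negative leads to a losing sink. Any other edge that leaves the box leads to a winning or a losing sink, as prescribed by (4). Corollary 13 computes the winning vertices of this structure and a sufficient credit $L'$.

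Since $\Psi$ is prefix-independent, a winning strategy in $G$ only visits pairs of $Q_J$. It therefore also wins in the box. Conversely, a winning strategy in the box wins in $G$ with credit $L'+L$ outside $J$, because at least $L$ units remain when it reaches the winning sink. So we know $Q_J$ inside the box, and (4) describes it outside. We put $L_J=L'+L$. ∎

### 3.5 Proof of Theorem 4

We use induction on $d$. For $J\subsetneq[d]$, let $\varphi_J$ be obtained from $\varphi$ by replacing the energy objectives outside $J$ by *false*. Its minimal winning credits are computable by induction. Let $\Psi$ be obtained by replacing all energy objectives by *true*.

We build a game structure $G'$. Each edge $e$ from $v$ to $v'$ is replaced by an edge of weight zero from $v$ to a new vertex $u_e$ of $\mathcal P_1$, followed by a copy of $e$. For each $J\subsetneq[d]$ and each minimal credit $\mu\in\mathbb N^J$ that wins $\varphi_J$ from $v'$, we add an *exit* from $u_e$ to a winning sink. Its weight is $w_i(e)-\mu_i$ for $i\in J$, and $0$ for $i\notin J$.

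We claim that $\mathcal P_1$ wins $\varphi(c)$ in $G$ if and only if, in $G'$, he can satisfy all energy objectives with credit $c$ and either satisfy $\Psi$ or reach the sink. Proposition 14 then completes the proof.

Suppose that he wins in $G'$, and let him copy his strategy in $G$. If it never exits, the play satisfies $\Psi$ and all energy objectives, and hence $\varphi(c)$. If it exits with $J$ and $\mu$, then the levels of $J$ after the edge $e$ are at least $\mu$. He can continue so as to satisfy $\varphi_J$, which implies $\varphi$ by positivity.

Conversely, let him copy in $G'$ a winning strategy of $G$, until an edge $e$ is chosen that would make some level negative. If this never happens, the play satisfies $\Psi$. Otherwise, let $J$ be the set of dimensions that stay nonnegative after $e$. The rest of his strategy wins $\varphi_J$ from the resulting levels. So he can afford one of the exits at $u_e$. ∎

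## 4 Setting with one negation

In this section there are three weight functions $r_1,r_2,r_3$. We write
$$w=r_1+r_2+r_3,\qquad \mathcal M=\mathsf{MP}(r_1\ge0)\cap\mathsf{MP}(r_2\ge0)\cap\mathsf{MP}(r_3\ge0).$$
The complement of $\mathcal M$ is a disjunction of three strict mean-payoff-sup objectives.

**Theorem 15.** *Each of the following questions is undecidable.*

1. *Does $\mathcal P_1$ win $\mathsf{Energy}(w,0)\setminus\mathcal M$?*
2. *Does $\mathcal P_1$ win $\mathsf{Energy}(w,c)\setminus\mathcal M$ for some $c$?*
3. *Does $\mathcal P_1$ win $\mathsf{MP}(w\ge0)\setminus\mathcal M$?*

We reduce from the halting problem for deterministic two-counter machines started with empty counters [16]. Player $\mathcal P_2$ simulates the machine, and $\mathcal P_1$ checks the simulation.

### 4.1 The game structure

We call the current sums $z_1,z_2,z_3$ of $r_1,r_2,r_3$ *registers*. Counter values $\gamma_1,\gamma_2$ are encoded by the ratio $q=z_1/z_2=2^{\gamma_1}3^{\gamma_2}$. Only self-loops have nonzero weights. We write $e_1,e_2,e_3$ for the unit vectors and use four gadgets.

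- The initial vertex $\mathsf{Start}$ belongs to $\mathcal P_1$. It has a loop of weight $e_3$ and an edge to the program described below.
- A *transfer* $u\in\mathbb Z^3$ is a vertex of $\mathcal P_2$ with a loop of weight $u$ and one exit edge.
- For a register $s$, let $h'<h$ be the two other registers. The gadget $\mathsf{Check}(s)$ consists, in this order, of the transfer $e_h-e_{h'}$, a vertex of $\mathcal P_1$ with a loop of weight $-e_h$ (the *drain*), and the transfer $e_3-e_2$. It then returns to $\mathsf{Start}$.
- A *checked transfer* $u$ has exactly one negative entry $u_s=-1$, and $s$ is called its *source*. After the transfer, $\mathcal P_1$ either continues or moves to $\mathsf{Check}(s)$.

The program is built from the following operations, where $\mu\in\{2,3\}$.

- *Multiply by $\mu$*: the checked transfers $e_3-e_1$ and $\mu e_1-e_3$.
- *Divide by $\mu$*: the checked transfers $e_3-e_2$ and $\mu e_2-e_3$.
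- *Assert $q\ge1$*: the transfer $(-1,-1,2)$, followed by $\mathsf{Check}(2)$.
- *Assert $q\le1$*: the same transfer, followed by $\mathsf{Check}(1)$.
- $\mathsf{Verify}(S)$, for $S\subseteq\{2,3\}$: player $\mathcal P_1$ may select the assertion $q\ge1$. If he does not, $\mathcal P_2$ either selects the assertion $q\le1$, or divides by some $\mu\in S$ and returns to $\mathsf{Verify}(S)$.

The program begins with the checked transfer $(1,1,-1)$ and then follows the instructions of the machine. Let $\mu$ be the prime of the counter concerned, and $\mu'$ the other prime. An increment multiplies by $\mu$. The halting instruction leads to $\mathsf{Check}(1)$. At a test-and-decrement instruction, $\mathcal P_2$ announces the outcome.

- If he announces zero, $\mathcal P_1$ either continues with the zero branch or moves to $\mathsf{Verify}(\{\mu'\})$.
- If he announces nonzero, the program divides by $\mu$. Then $\mathcal P_1$ either continues with the nonzero branch or moves to $\mathsf{Verify}(\{2,3\})$.

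An *ideal run* of the program starts with registers $(0,0,1)$. It iterates every checked transfer until its source is $0$, and then continues. It ends when it reaches an assertion or the halting instruction. Between two operations, $z_1$ and $z_2$ are positive integers and $z_3=0$, and each operation changes $q$ as its name says.

**Lemma 16.** *If the machine does not halt, $\mathcal P_2$ can ensure that the ideal run reaches neither the halting instruction nor a false assertion. If it halts, there is a number $L$ such that $\mathcal P_1$ can force the ideal run to reach one of them within $L$ checked transfers.*

*Proof.* Suppose that $\mathsf{Verify}(S)$ is entered with $q$ equal to a possibly empty product of elements of $S$. Then $\mathcal P_2$ can divide until $q=1$, keeping $q\ge1$, and finally assert $q\le1$.

If $q$ is not such a product, it never becomes $1$. Player $\mathcal P_1$ selects $q\ge1$ as soon as $q<1$, and any earlier assertion $q\le1$ is false. The number of divisions is bounded in terms of the initial value of $q$.

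As long as the earlier announcements were true, a true announcement leads to the first case and a false one to the second. So $\mathcal P_2$ tells the truth, and $\mathcal P_1$ calls $\mathsf{Verify}$ at the first lie. ∎

### 4.2 Strategies for $\mathcal P_2$: the machine does not halt

**Lemma 17.** *If the machine does not halt, $\mathcal P_2$ has a strategy none of whose plays belongs to $\mathsf{MP}(w\ge0)\setminus\mathcal M$.*

*Proof.* Player $\mathcal P_2$ writes the registers as $z=z^*-b$, with *virtual registers* $z^*\in\mathbb N^3$ and a *debt* $b\in\mathbb N^3$. Every loop acts on $z^*$, with one exception: a drain step taken when $z^*_h=0$ increments $b_h$.

He maintains that $z^*=(0,0,N)$ for some $N\ge0$ whenever the play leaves $\mathsf{Start}$. He follows his strategy from Lemma 16 and multiplies all ideal iteration counts by $N$. At an assertion, which is true, he loops $\min(z_1^*,z_2^*)$ times. In this way $\mathsf{Check}(s)$ is always entered with $z_s^*=0$.

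There he first empties the virtual register $h'$. During the drain, $z^*$ is therefore zero outside $h$. In the last transfer he empties the virtual register $2$, which restores the invariant.

Whenever the debt increases, we have $z^*=0$, so the sum of $w$ equals $-(b_1+b_2+b_3)$. Consequently, for every register $s$ and every time $t$,
$$r_s(\rho_{\le t})\ \ge\ \min_{t'\le t}w(\rho_{\le t'}).$$
If $\rho\in\mathsf{MP}(w\ge0)$, the right-hand side is $o(t)$ in absolute value, and so $\rho\in\mathcal M$. ∎

### 4.3 Strategies for $\mathcal P_1$: the machine halts

**Lemma 18.** *If the machine halts, $\mathcal P_1$ wins $\mathsf{Energy}(w,0)\setminus\mathcal M$.*

*Proof.* Take $L$ from Lemma 16, and let $\theta=4^{-L}/8$. A *round* is the part of the play from one arrival in $\mathsf{Start}$ to the next.

In a round that begins at time $t$, player $\mathcal P_1$ loops $N=3(t+1)/\theta$ times in $\mathsf{Start}$. He then makes the choices of Lemma 16, computed on the ideal run. After a checked transfer with source $s$, he continues if $|z_s|\le\theta N$, and moves to $\mathsf{Check}(s)$ otherwise. In the drain, he loops until $z_1+z_2+z_3=0$.

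All loops other than the drains have nonnegative $w$-weight, so $\mathsf{Energy}(w,0)$ holds. Every transfer decreases some register, so $\mathcal M$ fails if $\mathcal P_2$ stays in one forever. We may thus assume that there are infinitely many rounds. Fix one of them.

*The registers follow the ideal run.* Let $\xi$ be the distance, in the maximum norm, between $z$ and $N$ times the ideal registers. On leaving $\mathsf{Start}$ we have $\xi\le3t\le\theta N$.

If $\mathcal P_1$ continues after a checked transfer, the number of its iterations was within $\xi+\theta N$ of $N$ times the ideal number. Weights are at most $3$ in absolute value, so the quantity $\xi+\theta N$ grows by a factor of at most $4$. Hence $\xi\le2\cdot4^L\theta N=N/4$ each time $\mathcal P_1$ continues.

*Some register becomes very negative.* We claim that, after the play leaves $\mathsf{Start}$ and by the end of the drain, some register is at most $-\theta N/2$. Suppose not. Then $\mathsf{Check}(s)$ is entered with $z_s>\theta N$, as the following three cases show.

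- If $\mathcal P_1$ moved there after a checked transfer, then $|z_s|>\theta N$, and so $z_s>\theta N$.
- At the halting instruction, $s=1$ and $z_1\ge N-N/4$.
- At a false assertion, the ideal register $s$ exceeds the ideal register $3-s$ by at least $1$. Hence $z_s-z_{3-s}\ge N/2$. The transfer preserves this difference, so afterwards $z_s>N/2-\theta N/2>\theta N$.

Neither the first transfer of $\mathsf{Check}(s)$ nor the drain changes $z_s$. At the end of the drain, we thus have $z_h+z_{h'}=-z_s<-\theta N$. This contradiction proves the claim.

*This happens early.* Consider the first moment given by the claim. Before it, the round uses at most $L+2$ transfers and one drain. On leaving $\mathsf{Start}$, the time and all registers are $O(N)$. Until the moment considered, a transfer entered with registers $O(N)$ can be iterated only $O(N)$ times, because it decreases a register. It therefore leaves the registers $O(N)$. The drain also takes $O(N)$ steps.

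So this moment occurs by time $\kappa N$, where $\kappa$ depends only on $L$. In every round, some $r_s$ thus has average at most $-\theta/(2\kappa)$ at some time. One register does so infinitely often, and $\mathcal M$ fails. ∎

### 4.4 Proof of Theorem 15

We have $\mathsf{Energy}(w,0)\subseteq\mathsf{Energy}(w,c)\subseteq\mathsf{MP}(w\ge0)$ for all $c$. By Lemmas 17 and 18, each of the three questions has a positive answer if and only if the machine halts. ∎

## 5 General setting

We write the arguments of $f$ as $\alpha\in\{0,1\}^m$ for the energy objectives and $\beta\in\{0,1\}^n$ for the mean-payoff objectives. Such vectors are ordered componentwise and identified with sets of indices. *Monotone* means nondecreasing, and *antitone* means nonincreasing.

**Theorem 19.** *The problem $\mathsf{Game}(f)$ is decidable if and only if $f$ or $\neg f$*

- *(a) is monotone, or*
- *(b) equals $h(\beta)\Rightarrow g(\alpha)$ for some monotone functions $g$ and $h$.*

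*The criterion is the same if all mean-payoff inequalities must be non-strict.*

By determinacy, exchanging the players shows that $\mathsf{Game}(f)$ is decidable if and only if $\mathsf{Game}(\neg f)$ is.

### 5.1 Decidable functions

**Proposition 20.** *If $f$ satisfies (a) or (b), then $\mathsf{Game}(f)$ is decidable.*

*Proof.* Case (a) follows from Theorem 4. In case (b), we use $g$ and $h$ also for the corresponding objectives. Let $Z$ be the set of vertices from which $\mathcal P_1$ can make $h$ false. It is computable by Theorem 4 with the players exchanged. We claim that $\mathcal P_1$ wins $h\Rightarrow g$ if and only if he wins "$g$ holds or $Z$ is visited". The latter is decidable by Theorem 4.

If he wins the latter objective, he switches to a strategy against $h$ upon reaching $Z$. This wins $h\Rightarrow g$, since $h$ is prefix-independent.

Otherwise, $\mathcal P_2$ can avoid $Z$ and make $g$ false. An energy objective can only fail at a finite time, and $g$ is monotone. So after a finite prefix, $g$ is false whatever happens later. The current vertex is outside $Z$, and $\mathcal P_2$ switches to a strategy that ensures $h$. ∎

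### 5.2 Undecidable functions

In the following reductions, each objective has its own weight functions and all credits are $0$. All inequalities are non-strict. An objective is made true by giving it weight $0$ on all edges, and false by giving it weight $-1$.

We also use *terminals*. The terminal $(\alpha,\beta)$ begins with an edge that violates each $\mathcal E_i$ with $i\notin\alpha$, in a dimension reserved for this purpose. This edge leads to a sink. The loop of the sink has energy weight $0$. In all dimensions of $\mathcal M_j$, it has weight $1$ if $j\in\beta$, and $-1$ otherwise.

**Proposition 21.** *The problem $\mathsf{Game}(f)$ is undecidable in each of the following cases.*

1. *As a function of $\alpha$, $f$ is neither monotone for all $\beta$ nor antitone for all $\beta$.*
2. *For some $\alpha$, the function $f(\alpha,\cdot)$ is neither monotone nor antitone.*
3. *$f$ is monotone in $\alpha$, and for some $\alpha$ the function $f(\alpha,\cdot)$ is neither monotone nor equal to $f(\mathbf 0,\cdot)$.*

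*Proof.* *Case 1.* We use the classical way of testing counters in games (compare [1]). There are $\alpha<\alpha'$ and $\beta$ with $f(\alpha,\beta)=0$ and $f(\alpha',\beta)=1$. There is a second such triple with the two values exchanged.

We simulate a two-counter machine, keeping a copy of both counters in every $\mathcal E_i$. Given a triple and a counter $\gamma$, consider the gadget that decrements the copy of $\gamma$ in each $\mathcal E_i$ with $i\in\alpha'\setminus\alpha$, and then enters the terminal $(\alpha',\beta)$. If no energy objective has failed before, its outcome is $f(\alpha',\beta)$ when $\gamma>0$, and $f(\alpha,\beta)$ when $\gamma=0$. So the first triple gives a gadget that $\mathcal P_1$ wins exactly when $\gamma>0$. The second gives one that he wins exactly when $\gamma=0$.

At each test of the machine, $\mathcal P_1$ announces the outcome. Player $\mathcal P_2$ either accepts it or enters the matching gadget. Mean-payoff weights are $0$ outside terminals, so an infinite faithful simulation has outcome $f(\mathbf 1,\mathbf 1)$. The halting instruction leads to a terminal with the opposite outcome, which exists because $f$ is not constant.

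A first lie loses for $\mathcal P_1$, and challenging a true announcement loses for $\mathcal P_2$. The winner is therefore that of the faithful simulation, and this tells whether the machine halts.

*Case 2.* There are $\beta<\beta'<\beta''$ on which the values of $f(\alpha,\cdot)$ alternate. Indeed, take $\beta=\mathbf 0$. If $f(\alpha,\mathbf 0)=0$, take a pair $\beta'<\beta''$ that violates monotonicity. Otherwise take one that violates antitonicity.

On a game structure of Theorem 15, make the $\mathcal E_i$ true or false according to $\alpha$. Let $\mathcal M_j$ be

- true for $j\in\beta$;
- $\mathsf{MP}(w\ge0)$ for $j\in\beta'\setminus\beta$;
- $\mathsf{MP}(w\ge0)\cap\mathcal M$ for $j\in\beta''\setminus\beta'$;
- false otherwise.

The resulting objective is $\mathsf{MP}(w\ge0)\setminus\mathcal M$ or its complement. In the second case we exchange the players. Theorem 15 applies in both cases.

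*Case 3.* There is $\beta^*$ with $f(\alpha,\beta^*)=1$ and $f(\mathbf 0,\beta^*)=0$. There are also $\beta<\beta'$ with $f(\alpha,\beta)=1$ and $f(\alpha,\beta')=0$.

Take a game structure of Theorem 15. After each edge, insert a vertex where $\mathcal P_2$ either continues or enters the terminal $(\alpha,\beta^*)$. Outside the terminal, let $\mathcal E_i$ be $\mathsf{Energy}(w,0)$ for $i\in\alpha$, and false otherwise. Let $\mathcal M_j$ be true for $j\in\beta$, equal to $\mathcal M$ for $j\in\beta'\setminus\beta$, and false otherwise.

If $\mathcal P_1$ wins $\mathsf{Energy}(w,0)\setminus\mathcal M$, his strategy gives the outcome $f(\alpha,\beta)=1$ or $f(\alpha,\beta^*)=1$. Otherwise, $\mathcal P_2$ follows a winning strategy and enters the terminal as soon as the energy is negative. The outcome is then $f(\alpha,\beta')=0$ or $f(\mathbf 0,\beta^*)=0$. Again Theorem 15 applies. ∎

### 5.3 Proof of Theorem 19

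One direction is Proposition 20. For the other, suppose that $\mathsf{Game}(f)$ is decidable, at least for non-strict inequalities. By case 1 of Proposition 21, we may assume that $f$ is monotone in $\alpha$, after replacing it by $\neg f$ if necessary. By case 3, each function $f(\alpha,\cdot)$ is monotone or equal to $f(\mathbf 0,\cdot)$.

If $f(\mathbf 0,\cdot)$ is monotone, then so are all the $f(\alpha,\cdot)$, and (a) holds.

Otherwise, by case 2, $f(\mathbf 0,\cdot)=\neg h$ for a nonconstant monotone function $h$. Then $f(\alpha,\mathbf 0)\ge f(\mathbf 0,\mathbf 0)=1$ for all $\alpha$, so a monotone $f(\alpha,\cdot)$ is identically $1$. Each $f(\alpha,\cdot)$ is therefore identically $1$ or equal to $\neg h$. Let $g(\alpha)=1$ exactly in the first case. The function $g$ is monotone because $f$ is monotone in $\alpha$. We have $f=g\vee\neg h$, so (b) holds. ∎
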